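\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HS}{\mathcal{S}_2}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mnorm}[1]{\|#1\|_{M_\infty^{-1}}}

\title{\textbf{Generalized infinite dimensional Alpha-Procrustes geometries from the reverse triangle inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goomanee, Han, Jawanpuria and Mishra introduced a Mahalanobis-weighted Alpha-Procrustes distance between positive definite unitized Hilbert-Schmidt operators. We give a short, self-contained proof of their main result and its three corollaries. The reverse triangle inequality, applied in one orthonormal basis, solves the Procrustes problem and the optimal transport problem together. The generalized Bures-Wasserstein formula then follows by expanding a square, and the limit $\alpha\to0$ by a first order computation. The published formula for this limit needs a commutation hypothesis. We compute the limit for every weight and determine exactly when that formula holds.
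\end{abstract}

\tableofcontents

\section{Introduction \& motivations}

Covariance matrices and operators are often compared through the Bures-Wasserstein distance \cite{BJL}, or through the Log-Euclidean distance and its Log-Hilbert-Schmidt extension \cite{Minh14}. Minh \cite{Minh22} placed these in a single family, the Alpha-Procrustes distances, defined on the unitized Hilbert-Schmidt operators of Larotonda \cite{Lar}. For matrices, Han, Mishra, Jawanpuria and Gao \cite{HMJG} inserted a Mahalanobis weight and obtained the generalized Bures-Wasserstein (GBW) distance.

Goomanee, Han, Jawanpuria and Mishra \cite{GHJM} combine the two constructions. Their main result \cite[Proposition 3.1 and Corollaries 3.1--3.3]{GHJM} realizes the weighted distance as a minimum over unitary Hilbert-Schmidt perturbations of the identity. It identifies the case $\alpha=1/2$ with a GBW distance and a Wasserstein distance, and the limit $\alpha\to0$ with a weighted Log-Hilbert-Schmidt distance.

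The proof in \cite{GHJM} takes traces of operators that are not trace class. The shortest rigorous route that we know of in the literature removes the weight by a congruence, as in \cite{HMJG}, and applies \cite[Theorem 11]{Minh22}; Minh's formula is also the one quoted in the recent work \cite{KMP}. Minh establishes a polar decomposition in the unitized algebra (Lemma 1), proves separately that the operator in the formula is trace class (Propositions 4 and 6), and optimizes a trace over the unitary group (Theorem 10). His limit $\alpha\to0$ uses the second order behavior of a trace involving an operator square root (Lemmas 4 and 5). That limit does not transfer by congruence, since congruences do not commute with powers. The Wasserstein identity is a further argument in \cite{HMJG,GHJM}, based on variational formulas for the fidelity.

\textbf{We replace both optimization arguments by one application of the reverse triangle inequality} (Lemma \ref{key}). The minimum appears as the norm of a Hilbert-Schmidt operator. As a result, the trace class property comes with the formula, and the limit needs only first order terms. No result of the papers above is used in the proofs.

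The underlying ideas are classical. Our basis diagonalizes the optimal linear transport map between two covariances \cite{OP,BJL}. Bounding a transport cost coordinate by coordinate in such a basis is due to Cuesta-Albertos, Matr\'an-Bea and Tuero-D\'iaz \cite{CMT}, for measures with finite second moments. Fuchs and Caves \cite{FC} use the same basis for the quantum fidelity. Our contribution is the observation that this argument never needs the individual covariances to have a trace, so that it applies directly to unitized operators.

All operators allowed in \cite{GHJM} are allowed here. Three points in its statements need attention.
\begin{enumerate}
\item Its GBW formula is a sum of traces that can diverge separately. We take a single trace of the sum, as in \cite{Minh22}.
\item Its Gaussians are defined by a formal trace convention. We use cylindrical Gaussians. Appendix \ref{convention} recovers the formal versions of both statements whenever their terms are defined.
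\item Its Corollary 3.3 is false as printed (Section \ref{applications}). The proof given there adds the assumption that the weight is spectrally aligned with both operators. We prove the formula under a weaker condition, which is also necessary.
\end{enumerate}

\paragraph{Organization of paper.}
Section \ref{finite} recalls the matrix case. Section \ref{infinite} contains the comparison lemma and the statements. Section \ref{applications} gives two examples and Section \ref{discussions} concludes. The remaining proofs are in Appendices \ref{facts} and \ref{proofs}.

\section{Alpha-Procrustes geometries: the finite dimensional setting}\label{finite}

Let $A,B,M$ be symmetric positive definite matrices, and put $W=M^{-1}$ and $\|Z\|_{M^{-1}}^2=\tr(Z^\top WZ)$. By \cite[Proposition 1]{HMJG}, the squared GBW distance is
\begin{equation}\label{matrix}
\min_{O\in\mathbb{O}(n)}\|A^{1/2}-B^{1/2}O\|_{M^{-1}}^2
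=\tr\big[WA+WB-2(A^{1/2}WBWA^{1/2})^{1/2}\big].
\end{equation}
The usual proof expands the square and maximizes the cross term by a polar decomposition. For unitized operators the resulting traces diverge, and one has to keep track of their cancellation. The proof below subtracts first and sums afterwards. It also applies to matrices, where every statement about scalar parts or membership of an operator ideal can be skipped. In particular it reproves \eqref{matrix}.

\section{Alpha-Procrustes geometries: the infinite dimensional setting}\label{infinite}

\subsection{Unitized Hilbert-Schmidt operators and the Mahalanobis norm}

Let $\HH$ be a real, separable, infinite dimensional Hilbert space. For a bounded linear map $u$ from $\HH$ to a Hilbert space, put $\|u\|_2^2=\sum_i\|ue_i\|^2\in[0,\infty]$, where $(e_i)$ is any orthonormal basis. Let $\HS$ be the ideal of Hilbert-Schmidt operators on $\HH$, and let
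\[
\Alg=\{H+cI: H\in\HS,\ c\in\mathbb{R}\},\qquad s(H+cI)=c .
\]
The algebra $\Alg$ is closed under adjoints. The \emph{scalar part} $s$ is linear and multiplicative, and $s(Z^*)=s(Z)$. Let $\Sigma$ be the set of self-adjoint $Z\in\Alg$ with $Z\geq\varepsilon I$ for some $\varepsilon>0$. Let $\G$ be the group of unitary operators $I+U$ with $U\in\HS$. As in \cite{Minh22} and \cite[Appendix D.1]{GHJM}, $U$ need not be self-adjoint.

Fix $\delta,\rho>0$ and self-adjoint $X,Y,M\in\HS$ such that
\[
A=X+\delta I,\qquad B=Y+\delta I,\qquad M_\infty=M+\rho I
\]
belong to $\Sigma$. Put $W=M_\infty^{-1}$.

\begin{definition}(\textbf{Extended Mahalanobis norm} \cite{GHJM})
For $Z\in\HS$, put $\mnorm{Z}=\sqrt{\tr(Z^*WZ)}=\|W^{1/2}Z\|_2$.
\end{definition}

On $\Alg$, the squared norm of \cite{GHJM} has the additional term $s(Z)^2$. Every operator whose norm we take has scalar part zero, so this term does not appear.

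\subsection{A comparison lemma}

\begin{lemma}(\textbf{Comparison in an eigenbasis})\label{key}
Let $S,T$ be bounded operators on $\HH$. Let $K\in\HS$ be self-adjoint, with $I+K\geq0$ and $\|Th\|=\|S(I+K)h\|$ for all $h\in\HH$. Let $u,v$ be linear maps from $\HH$ to one real Hilbert space, with $\|uh\|=\|Sh\|$ and $\|vh\|=\|Th\|$ for all $h$. Then
\[
\|u-v\|_2\geq\|SK\|_2,
\]
with equality if and only if $v=u(I+K)$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis with $Ke_i=k_ie_i$. Then $\|ve_i\|=(1+k_i)\|ue_i\|$, so
\[
\|ue_i-ve_i\|\ \geq\ \big|\,\|ue_i\|-\|ve_i\|\,\big|\ =\ |k_i|\,\|Se_i\|\ =\ \|SKe_i\|.
\]
Square and sum. Since $\|SK\|_2<\infty$, equality holds exactly when it holds for each $i$. This means $\langle ue_i,ve_i\rangle=\|ue_i\|\,\|ve_i\|$, that is, $ve_i=(1+k_i)ue_i$.
\end{proof}

\subsection{The generalized distances}

\begin{proposition}(\textbf{Generalized Alpha-Procrustes distance})\label{main}
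Let $\alpha>0$ and $F=(A^\alpha WB^{2\alpha}WA^\alpha)^{1/2}$. The minimum
\[
d^\alpha(A,B)=\min_{O\in\G}\ \frac1\alpha\,\mnorm{A^\alpha-B^\alpha O}
\]
exists and is attained only at $V=B^\alpha WA^\alpha F^{-1}$. Moreover,
\begin{equation}\label{formula}
d^\alpha(A,B)^2=\frac1{\alpha^2}\tr\big[WA^{2\alpha}+WB^{2\alpha}-2F\big],
\end{equation}
where the operator in brackets is trace class. The function $d^\alpha$ is a metric on $\{Z\in\Sigma:s(Z)=\delta\}$.
\end{proposition}

The proof is in Appendix \ref{proofmain}.

\begin{corollary}(\textbf{Generalized Bures-Wasserstein distance})\label{gbw}
The quantity
\[
d_{\mathrm{GBW}_\infty}(A,B)=\Big(\tr\big[WA+WB-2(A^{1/2}WBWA^{1/2})^{1/2}\big]\Big)^{1/2}
\]
is well defined, and $d^{1/2}(A,B)=2\,d_{\mathrm{GBW}_\infty}(A,B)$.
\end{corollary}

\begin{proof}
Take $\alpha=1/2$ in \eqref{formula}.
\end{proof}

Since $A$ is not trace class, $\mathcal{N}(0,A)$ is not a Borel measure on $\HH$. We give it its standard cylindrical meaning.

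\begin{definition}(\textbf{Couplings and their cost})\label{coupling}
A cylindrical Gaussian with law $\mathcal{N}(0,A)$ is a linear map $x:\HH\to L^2(\Omega)$, where $\Omega$ is a probability space, such that $x(h)\sim\mathcal{N}(0,\langle Ah,h\rangle)$ for all $h$. A coupling of $\mu=\mathcal{N}(0,A)$ and $\nu=\mathcal{N}(0,B)$ is a pair $(x,y)$ with these laws on one probability space. Its cost is $\|(x-y)W^{1/2}\|_2^2$. The infimum of the costs is denoted by $\widetilde{\mathcal{W}}_{2,\infty}^2(\mu,\nu)$.
\end{definition}

If $(x-y)(h)=\langle z,h\rangle$ for a random vector $z$ in $\HH$, then Parseval's identity shows that the cost is the usual Mahalanobis cost $\mathbb{E}\langle Wz,z\rangle$. Couplings need not be jointly Gaussian.

\begin{corollary}(\textbf{Generalized Wasserstein distance})\label{wass}
The infimum in Definition \ref{coupling} is attained, and $\widetilde{\mathcal{W}}_{2,\infty}(\mu,\nu)=d_{\mathrm{GBW}_\infty}(A,B)$.
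\end{corollary}

The proof is in Appendix \ref{proofwass}. For the last statement, choose an orthonormal basis $(\psi_i)$ with $M_\infty\psi_i=m_i\psi_i$, and write $Z_{ij}=\langle\psi_i,Z\psi_j\rangle$.

\begin{corollary}(\textbf{Generalized Log-Hilbert-Schmidt distance})\label{loghs}
The operator $L=\log B-\log A$ is Hilbert-Schmidt, and
\begin{equation}\label{limit}
\lim_{\alpha\to0^+}d^\alpha(A,B)^2=\sum_{i,j}\frac{2L_{ij}^2}{m_i+m_j}.
\end{equation}
The identity
\begin{equation}\label{aligned}
\lim_{\alpha\to0^+}d^\alpha(A,B)=\mnorm{\log A-\log B}
\end{equation}
holds if and only if $M$ commutes with $L$. In particular, it holds when $M$ commutes with $X$ and with $Y$.
\end{corollary}

The proof is in Appendix \ref{prooflog}. It uses the familiar linearization of the equation for the transport map into a Lyapunov equation. For matrices, the quadratic form in \eqref{limit} is four times the GBW metric tensor at the identity \cite[Eq.~(3)]{HMJG}. A related limit for metric tensors on matrices appears in \cite[Proposition 3.2]{Wang}.

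\section{Applications of the limit formula}\label{applications}

\subsection{Aligned weights}

Suppose that $X,Y,M$ are diagonal in the basis $(\psi_i)$, with eigenvalues $\lambda_i^X,\lambda_i^Y,\omega_i$. Then \eqref{limit} equals
\[
\sum_i\frac{\big[\log(\lambda_i^X+\delta)-\log(\lambda_i^Y+\delta)\big]^2}{\omega_i+\rho}.
\]
Truncating this sum gives the squared generalized Log-Euclidean Signature distance of \cite[Proposition 4.2]{GHJM}.

\subsection{A weight that is not aligned}

Take $\delta=\rho=1$, and let $M$ have eigenvalues $5,1,2^{-1},2^{-2},\dots$, so that $m_1=6$ and $m_2=2$. Let $L_{ij}=1$ for $i,j\leq2$ and $L_{ij}=0$ otherwise. Put $A=I$ and $B=e^L$. All the hypotheses printed in \cite[Corollary 3.3]{GHJM} hold, but
\[
\lim_{\alpha\to0^+}d^\alpha(A,B)^2=\frac16+\frac12+2\cdot\frac28=\frac76,
\qquad
\mnorm{L}^2=\frac26+\frac22=\frac43 .
\]

\section{Discussions}\label{discussions}

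One self-adjoint Hilbert-Schmidt operator $K$, constructed in Appendix \ref{proofmain}, accounts for all four statements.
\begin{itemize}
\item Its eigenbasis gives the lower bound, for unitary operators and for couplings alike.
\item The squared minimum is $\|SK\|_2^2$, and expanding it gives the trace formula.
\item Its first order term in $\alpha$ gives the logarithmic limit.
\end{itemize}
As in \cite{GHJM}, the two operators have the same scalar part and $\rho>0$ is fixed. We have not examined the robust GBW distance or the spectral approximation bounds that \cite{GHJM} gives as applications.

\appendix

\section{Standard facts used in the analysis}\label{facts}

We use the following textbook facts \cite{Simon}. A compact self-adjoint operator has an orthonormal basis of eigenvectors. The Hilbert-Schmidt norm is independent of the basis, is invariant under adjoints, and satisfies $\|PHQ\|_2\leq\|P\|\,\|H\|_2\,\|Q\|$ for bounded $P,Q$. For $H,H'\in\HS$, the product $HH'$ is trace class and $\tr(HH')=\tr(H'H)$.

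Write $Z\equiv Z'$ if $Z-Z'$ is trace class with trace zero. Scalar parts cancel in a commutator, so the last fact gives
\begin{equation}\label{cyclic}
ZZ'\equiv Z'Z\qquad(Z,Z'\in\Alg).
\end{equation}

\begin{lemma}\label{powers}
If $Z\in\Sigma$ and $t\in\mathbb{R}$, then $Z^t\in\Sigma$ and $s(Z^t)=s(Z)^t$. If also $s(Z)=1$, then $\log Z\in\HS$ and $\|Z^t-I-t\log Z\|_2=\mathcal{O}(t^2)$ as $t\to0$.
\end{lemma}

\begin{proof}
Diagonalize $Z$. Its eigenvalues $z_i$ lie in a compact subinterval of $(0,\infty)$, and $\sum_i(z_i-s(Z))^2<\infty$. The functions $z^t$ and $\log z$ are Lipschitz on this interval, which gives all the claims except the estimate. For the estimate, apply $|e^a-1-a|\leq a^2$, valid for $|a|\leq1$, to $a=t\log z_i$.
\end{proof}

\section{Proofs for the infinite dimensional setting}\label{proofs}

\subsection{Proof of Proposition \ref{main}}\label{proofmain}

Put $S=A^\alpha W^{1/2}$ and $T=B^\alpha W^{1/2}$. By Lemma \ref{powers}, they are invertible in $\Alg$ and have the same scalar part $c=\delta^\alpha\rho^{-1/2}$. Hence $F^2=ST^*TS^*$ lies in $\Sigma$, and so does $F$, with $s(F)=c^2$. Define
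\[
R=S^{-1}F(S^{-1})^*,\qquad K=R-I .
\]
Then $R\in\Sigma$ and $s(R)=1$, so $K$ is self-adjoint and Hilbert-Schmidt. Squaring $SRS^*=F$ and cancelling the outer factors $S$ and $S^*$ gives
\begin{equation}\label{riccati}
RS^*SR=T^*T,\qquad\text{that is,}\qquad\|SRh\|=\|Th\|\quad(h\in\HH).
\end{equation}
Thus $V=TS^*F^{-1}=T(SR)^{-1}$ is an invertible isometry. It lies in $\Alg$ and $s(V)=1$, so $V\in\G$.

\emph{The minimum.} Let $O\in\G$. Taking adjoints and applying Lemma \ref{key} to $u=S$ and $v=O^*T$, we get
\[
\mnorm{A^\alpha-B^\alpha O}=\|S-O^*T\|_2\geq\|SK\|_2 .
\]
Equality holds exactly when $O^*T=SR$, that is, when $O=V$. Therefore
\begin{equation}\label{value}
\alpha\,d^\alpha(A,B)=\|SK\|_2 .
\end{equation}

\emph{The formula.} By \eqref{riccati}, \eqref{cyclic} and $SRS^*=F$,
\[
(SK)^*(SK)=S^*S+T^*T-RS^*S-S^*SR\ \equiv\ WA^{2\alpha}+WB^{2\alpha}-2F .
\]
The left side is trace class with trace $\|SK\|_2^2$. Hence so is the right side, which proves \eqref{formula}.

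\emph{The metric axioms.} Right multiplication by an element of the group $\G$ preserves the norm. Symmetry and the triangle inequality therefore follow from
\[
A^\alpha-B^\alpha O=-(B^\alpha-A^\alpha O^*)O,\qquad
A^\alpha-Z^\alpha O'O=(A^\alpha-B^\alpha O)+(B^\alpha-Z^\alpha O')O .
\]
Clearly $d^\alpha(A,A)=0$. If $d^\alpha(A,B)=0$, then $A^\alpha=B^\alpha V$, so $A^{2\alpha}=B^\alpha VV^*B^\alpha=B^{2\alpha}$ and $A=B$. \qed

\subsection{Proof of Corollary \ref{wass}}\label{proofwass}

Take $\alpha=1/2$ above, so that $d_{\mathrm{GBW}_\infty}(A,B)=\|SK\|_2$. For any coupling, the maps $u=xW^{1/2}$ and $v=yW^{1/2}$ satisfy $\|uh\|_{L^2}=\|Sh\|$ and $\|vh\|_{L^2}=\|Th\|$. By Lemma \ref{key}, the cost is at least $\|SK\|_2^2$.

To attain this value, let $g(h)=\sum_i\xi_i\langle h,\psi_i\rangle$, where the $\xi_i$ are independent standard Gaussians. The map $g:\HH\to L^2(\Omega)$ is an isometry with centered Gaussian values. Hence $x=gA^{1/2}$ and $y=gV^*B^{1/2}$ form a coupling, and its cost is $\|S-V^*T\|_2^2=\|SK\|_2^2$. \qed

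\subsection{Proof of Corollary \ref{loghs}}\label{prooflog}

Dividing $A$ and $B$ by $\delta$ leaves $L$ unchanged and multiplies $d^\alpha$ by $\delta^{-\alpha}$, which tends to $1$. We may therefore assume $\delta=1$. All operator remainders below are measured in $\|\cdot\|_2$, as $\alpha\to0^+$.

By Lemma \ref{powers}, $L\in\HS$, and both $S$ and $T$ equal $W^{1/2}+\mathcal{O}(\alpha)$. Comparing the minimum with the choice $O=I$ gives $\|SK\|_2\leq\|S-T\|_2$. Since $S^{-1}=W^{-1/2}A^{-\alpha}$ stays bounded in operator norm, $K=\mathcal{O}(\alpha)$. Now write \eqref{riccati} as
\[
KS^*S+S^*SK+KS^*SK=W^{1/2}(B^{2\alpha}-A^{2\alpha})W^{1/2}.
\]
Using $S^*S=W+\mathcal{O}(\alpha)$ on the left and Lemma \ref{powers} on the right, we obtain
\[
KW+WK=2\alpha\,W^{1/2}LW^{1/2}+\mathcal{O}(\alpha^2).
\]
The $(i,j)$ entry of the left side is $(m_i^{-1}+m_j^{-1})K_{ij}$. The $m_i$ are bounded above and away from zero, so
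\[
\frac1\alpha\,(W^{1/2}K)_{ij}\longrightarrow\frac{2\sqrt{m_j}}{m_i+m_j}\,L_{ij}
\qquad\text{in }\ell^2(\mathbb{N}\times\mathbb{N}).
\]
Since $SK=W^{1/2}K+\mathcal{O}(\alpha^2)$, equation \eqref{value} and the symmetry $L_{ij}=L_{ji}$ give
\[
d^\alpha(A,B)^2\longrightarrow\sum_{i,j}\frac{4m_jL_{ij}^2}{(m_i+m_j)^2}=\sum_{i,j}\frac{2L_{ij}^2}{m_i+m_j}.
\]
This is \eqref{limit}. The same symmetry gives $\mnorm{L}^2=\frac12\sum_{i,j}(m_i^{-1}+m_j^{-1})L_{ij}^2$, and hence
\[
\mnorm{L}^2-\sum_{i,j}\frac{2L_{ij}^2}{m_i+m_j}
=\sum_{i,j}\frac{(m_i-m_j)^2L_{ij}^2}{2m_im_j(m_i+m_j)}.
\]
As $(m_i-m_j)L_{ij}=(ML-LM)_{ij}$, the identity \eqref{aligned} holds exactly when $ML=LM$. \qed

\section{Agreement with the extended trace convention}\label{convention}

This appendix translates Corollaries \ref{gbw} and \ref{wass} into the notation of \cite{GHJM}. It is not used in their proofs. Let $\alpha=1/2$.

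The convention of \cite[Remark 3.2 and Appendix D.2]{GHJM} amounts to setting
\[
\tr_e(\delta W+Z)=\tr Z+\delta^2\qquad\text{for trace class }Z.
\]
Since $W$ is invertible, $\tr_e(WA)$ and $\tr_e(WB)$ are defined exactly when $X$ and $Y$ are trace class. Assume this. By Proposition \ref{main}, $WX+WY-2(F-\delta W)$ is trace class, and therefore so is $F-\delta W$. Corollary \ref{gbw} becomes
\[
d_{\mathrm{GBW}_\infty}^2(A,B)=\tr(WX)+\tr(WY)+2\delta^2-2\tr_eF,
\]
which is the explicit formula accompanying \cite[Corollary 3.1]{GHJM}.

The formal transport problem of \cite[Appendix D.2]{GHJM} is to minimize
\[
\tr_e(WA)+\tr_e(WB)-2\tr_e\big(W(Q+\delta I)\big)=\tr\big[W^{1/2}(X+Y-Q-Q^*)W^{1/2}\big]
\]
over trace class $Q$ such that
\[
J=\begin{pmatrix}A&Q+\delta I\\ Q^*+\delta I&B\end{pmatrix}\geq0 .
\]
Construct $g$ as in Appendix \ref{proofwass}, now on $\HH\oplus\HH$. The quantity to be minimized is the cost of the coupling $x(h)=g(J^{1/2}(h,0))$, $y(h)=g(J^{1/2}(0,h))$. It is therefore at least $d_{\mathrm{GBW}_\infty}^2(A,B)$.

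Conversely, the optimal coupling of Appendix \ref{proofwass} has cross-covariance
\[
Q+\delta I=A^{1/2}V^*B^{1/2}=A^{1/2}FA^{-1/2}W^{-1},
\]
and the corresponding $J$ is positive because it is a covariance. By \eqref{cyclic}, $QW\equiv F-\delta W$, so $Q$ is trace class. Thus the formal minimum also equals $d_{\mathrm{GBW}_\infty}^2(A,B)$.

\end{document}
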